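# Dimension-Free Fourth-Power Error for Logistic Bandits via Multiscale Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step estimators for logistic bandits linearize the logistic function at an initial prediction. The cost of this linearization is the sum of the fourth powers of the initial errors, and existing algorithms collect polynomially many extra observations to control it. We ask how small this sum can be with no extra observations. For bounded features and a bounded parameter, the answer does not depend on the dimension. First, on any design of size $n$ the sum can be made $O(\log n)$. This order is optimal, even when the tangent is replaced by a secant through two arbitrary predictions. For every exponent below four, the corresponding sum must grow polynomially. Second, an online predictor attains $O(\log^2 T)$ over $T$ rounds with $O(d\log T)$ operations per round. Finally, we use this predictor to turn each binary reward into one real number, so that the whole interaction of any adaptive learner is close in law to a linear bandit with Gaussian noise of polylogarithmic variance. Linear regret bounds then transfer to logistic bandits with no additive dimension term.

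## 1 Introduction

In a logistic bandit, choosing a feature vector $x\in\mathbb R^d$ produces a binary reward with mean $\mu(\langle x,\theta_\star\rangle)$, where $\mu$ is the logistic function (Filippi et al., 2010). With finitely many arms per round, the linear analogue has regret $\widetilde O(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011). Logistic algorithms with the same leading term pay an additional polynomial in $d$ (Li et al., 2017; Jun et al., 2021).

Recent work reduces this payment through one-step estimation. Bae & Lee (2026) obtain an additive $d^{5/2}$. Anonymous (2027) obtains $d^{3/2}$ with a tangent approximation and $d^{4/3}$ with a secant approximation. The tangent analysis in the latter paper isolates a single quantity. If $z_i$ is the initial prediction of the logit $u_i=\langle x_i,\theta_\star\rangle$, then the approximation adds to the confidence multiplier a term proportional to the square root of

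$$\sum_i (z_i-u_i)^4. \tag{1}$$

Its Lemma 1 makes (1) small by reserving many observations for the initial estimate. Those observations cause the additive regret.

We treat (1) as a loss and ask for its minimax value. A polynomial answer might be expected, since the sum of squared errors can be forced to have order $d$, and regularized maximum likelihood can have fourth-power error of order $\sqrt d$. The answer is logarithmic. Our contributions follow, with the parameter norm treated as a constant.

- We construct CodeTest, whose fourth-power error is $O(\log n)$ on every design in every dimension (Theorem 1). We prove a matching lower bound, which also holds for the secant loss $\sum_i(z_{1,i}-u_i)^2(z_{2,i}-u_i)^2$. For $p<4$, the $p$-th power error must be of order at least $n^{1-p/4}$ (Theorem 2). The exponent produced by a tangent line is therefore the smallest one that admits a logarithmic bound.
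- We construct MultiTangent, which predicts each logit before seeing its reward and has error $O(\log^2T)$ (Theorem 3). It runs $O(\log T)$ gradient recursions and uses no matrices.
- We convert logistic rewards into Gaussian linear rewards online, one for one, at a noise level independent of $d$ (Theorem 4). The conversion works for every adaptive learner. One consequence is expected regret $\widetilde O(\sqrt{dT})$ at every horizon.

## 2 Related Work

**Logistic bandits.** For time-varying finite arm sets without a covariance assumption, the best dimension dependence we know is the $\widetilde O(\sqrt{dT}+d^{4/3})$ of Anonymous (2027). Mason et al. (2022) conjectured the exponent $4/3$ for fixed arms. We take the split into initial-point and estimation observations from Bae & Lee (2026). We take the loss (1) and the normalized response from Anonymous (2027).

**Estimation under higher-power losses.** Fourth-power errors of nuisance estimates also arise in orthogonal learning (Foster & Syrgkanis, 2023). For smoothness classes on regular designs, minimax $L_p$ rates change form at a critical $p$ (Nemirovski, 1985; Donoho et al., 1995). Our results concern arbitrary designs with no spectral decay.

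CodeTest is an estimator built from tests (Birgé, 1983), and it checks residuals at many scales, as in Nemirovski (1985). Its tests come from perceptron covers (Novikoff, 1962; Zhang, 2002). Sharing one Euclidean budget among all scales is an elementary form of an idea used in chaining (Talagrand, 1996; Guédon & Rudelson, 2007). MultiTangent combines the energy inequality for least mean squares (Cesa-Bianchi et al., 1996; Hassibi et al., 1996) with Lepski's comparison of confidence intervals (Lepski, 1991; Goldenshluger & Nemirovski, 1997).

**Reductions between models.** Grama & Nussbaum (1998) prove asymptotic equivalence between smooth nonparametric generalized linear models and Gaussian experiments. Ma & Wu (2015) and Brennan et al. (2018) map two Bernoulli laws to two Gaussian laws, and Lou et al. (2024) treat continuous location families. These reductions do not address adaptive designs. Our conversion uses the sign flip of Azzalini (1985). Its likelihood-ratio analysis follows the composition argument of Dwork et al. (2010).

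## 3 Problem Setting

Let $\mu(z)=1/(1+\exp(-z))$. Given the past, a context $x_t$ produces $r_t\sim\mathrm{Bern}(\mu(u_t))$, where $u_t=\langle x_t,\theta_\star\rangle$.

**Assumption 1.** Every context has $\|x\|_2\le1$, and $\|\theta_\star\|_2\le B$ for a known $B\ge1$.

In Sections 4 and 5, the contexts form an arbitrary deterministic sequence. In Section 6, a learner selects $x_t$ from an offered set $\mathcal X_t$ and incurs regret $R_T=\sum_t[\max_{x\in\mathcal X_t}\mu(\langle x,\theta_\star\rangle)-\mu(u_t)]$.

**Assumption 2.** The sequence of offered sets is independent of the randomness used to generate rewards and of the randomness used by the algorithms.

These are the assumptions of Anonymous (2027), with $B$ increased to one if necessary. Some restriction like Assumption 2 is needed for $\sqrt{dT}$ regret even with linear rewards (Jin, 2026).

**Notation.** Let $\dot\mu=\mu(1-\mu)$ and $\kappa=1/\dot\mu(B)\ge\max\{4,2B\}$. Then $1/\kappa\le\dot\mu\le1/4$ on $[-B,B]$. Since $\log\dot\mu$ is 1-Lipschitz,

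$$\frac{|u-v|}{1+|u-v|}\le1-\exp(-|u-v|)\le\frac{|\mu(u)-\mu(v)|}{\dot\mu(v)}\le\exp(|u-v|)-1. \tag{2}$$

We write $[z]_a$ for the projection of $z$ onto $[-a,a]$, $\mathbf e_a$ for a standard basis vector, and $\phi$ for the standard normal density. The letters $c,C,C_0,C_1$ denote positive absolute constants. Throughout, $n,T\ge2$ and $\delta\in(0,1)$.

## 4 CodeTest: An Optimal Initial Estimate

We first show that tuning the regularization of the likelihood does not suffice. We then describe an estimator that controls errors of all sizes at once.

### 4.1 The Limitation of a Single Regularization Parameter

Let $d=m^2$ with $m\ge2$, observe each basis vector $m$ times, and take $\theta_\star=\mathbf e_1$. For a fixed penalty $\lambda>0$, the regularized maximum likelihood estimate satisfies

$$\lambda\bar\theta_a+m(\mu(\bar\theta_a)-1/2)=S_a,$$

where $S_a$ is the sum of $r_i-1/2$ over the observations of coordinate $a$. Hence $|S_a|/(\lambda+m/4)\le|\bar\theta_a|\le|S_a|/\lambda$.

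If $\lambda\ge m$, then $|\bar\theta_1|\le1/2$, so the first coordinate contributes at least $m/16$ to (1). If $\lambda<m$, every other coordinate has $\mathbb E S_a^4\ge m^2/16$ and contributes at least $c/m$ in expectation. In both cases the expected loss is at least $c\sqrt d$.

### 4.2 Tests from Short Descriptions

Up to accuracy $\tau$, the predictions of a bounded vector can be described with about $\tau^{-2}\log n$ bits. An observation with error $\tau$ supplies about $\tau^2$ units of evidence. Testing every description therefore leaves about $\tau^{-4}\log n$ errors of size $\tau$, which explains the exponent four. To avoid losing another logarithm when summing over $\tau$, we describe all scales with one code.

Set $\tau_j=2^{1-j}B$ for $j\ge1$. A *word* $\omega$ is a finite string over $\{\pm1,\dots,\pm n,\#\}$ that ends in $\#$. Its length is $|\omega|$, and its level $j(\omega)$ is its number of symbols $\#$. To decode it, start from the zero vector with $j=1$. The symbol $\pm i$ adds $\pm\tau_jx_i$, and the symbol $\#$ increases $j$ by one. Call the resulting vector $v_\omega$.

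**Lemma 1.** *For every $v$ with $\|v\|_2\le2B$, there are words $\omega_j$ of level $j$, for $j\ge1$, such that*

$$\max_i|\langle x_i,v-v_{\omega_j}\rangle|\le\tau_j,\qquad\sum_{j\ge1}\tau_j^2|\omega_j|\le8B^2 .$$

For each word, define

$$S_\omega=\{i:|\langle x_i,v_\omega\rangle|>2\tau_{j(\omega)}\},\qquad s_{\omega,i}=\operatorname{sign}\langle x_i,v_\omega\rangle,\qquad A_\omega(\theta)=\sum_{i\in S_\omega}\dot\mu(\langle x_i,\theta\rangle).$$

Let $L_0=\log((8n+4)/\delta)$. CodeTest returns any $\bar\theta$ with $\|\bar\theta\|_2\le B$ such that, for every word $\omega$,

$$\Big|\sum_{i\in S_\omega}s_{\omega,i}\big(r_i-\mu(\langle x_i,\bar\theta\rangle)\big)\Big|\le\sqrt{2A_\omega(\bar\theta)|\omega|L_0}+|\omega|L_0. \tag{3}$$

It returns zero if there is no such vector. Words of length at least $n$ impose no constraint, so only finitely many tests matter. We make no efficiency claim for this estimator.

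### 4.3 Upper and Lower Bounds

**Theorem 1.** *Under Assumption 1, for every $d$ and every design, CodeTest satisfies, with probability at least $1-\delta$,*

$$\sum_{i=1}^n\dot\mu(u_i)\langle x_i,\bar\theta-\theta_\star\rangle^4\le CB^4\log(n/\delta).$$

*In particular, the unweighted sum is at most $C\kappa B^4\log(n/\delta)$.*

*Proof sketch.* With high probability, $\theta_\star$ passes every test. Apply Lemma 1 to $\bar\theta-\theta_\star$. The test indexed by $\omega_j$ limits the total variance of the observations with error above $3\tau_j$ to order $B^2|\omega_j|L_0/\tau_j^2$. Multiplying by $\tau_j^4$ and summing gives the result. See Section A. □

The lower bounds allow the predictions to be arbitrary functions of all $n$ rewards. They therefore also apply to online predictions.

**Theorem 2.** *(i) If $n\ge C\kappa^2$, there is a design with $d\le n$ on which every pair of predictors satisfies*

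$$\sup_{\|\theta_\star\|_2\le B}\mathbb E\sum_{i=1}^n(z_{1,i}-u_i)^2(z_{2,i}-u_i)^2\ge c\kappa\log n .$$

*(ii) There is a design with $d=\lfloor\sqrt n\rfloor$ on which, for $0<p<4$, every predictor satisfies*

$$\sup_{\|\theta_\star\|_2\le B}\mathbb E\sum_{i=1}^n|z_i-u_i|^p\ge cn^{1-p/4}.$$

*Proof sketch.* For (i), we hide one large coordinate among many and add small perturbations shared by groups of contexts. Each logit then has three plausible values, and two predictions cannot cover them all. Part (ii) uses a hypercube. See Section B. □

Take $z_1=z_2$ in (i) and $\delta=1/n$ in Theorem 1. For $n\ge C\kappa^2$, the minimax value of (1) on the worst design lies between $c\kappa\log n$ and $C\kappa B^4\log n$, and so does that of the secant loss. Part (ii) is tight up to a logarithm for fixed $B$, by Theorem 1 and Hölder's inequality. Part (i) concerns the size of the secant errors. It does not rule out the cancellation of their signs exploited by Anonymous (2027).

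## 5 MultiTangent: Online Prediction in Nearly Linear Time

A one-step correction needs a prediction that does not depend on the reward being corrected. We now produce such predictions efficiently, without knowing future contexts.

### 5.1 Algorithm

For a parameter $L\ge\max\{1,\log T\}$, set

$$J=\lceil\tfrac14\log_2T\rceil,\qquad\gamma_j=2^{-10-j}\kappa^{-1/2},\qquad\eta_j=\frac{\gamma_j^2}{8\kappa^2L}\qquad(0\le j\le J).$$

The algorithm runs one linear gradient recursion for each accuracy $\gamma_j$. The step size $\eta_j$ keeps the noise in its predictions below $\gamma_j/2$. Faster recursions overrule slower ones when they disagree. All recursions use the same response, computed from the tangent at the combined prediction. The weight $c_t$ equals one in this section.

**Algorithm 1** MultiTangent

Initialize $w_j\leftarrow0$ for $j=0,\dots,J$. For $t=1,\dots,T$:

1. Observe $x_t$. Set $m_j\leftarrow\langle x_t,w_j\rangle$ for all $j$, and $z\leftarrow m_J$.
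2. For $j=J,J-1,\dots,0$, project $z$ onto $I_j=[m_j-\gamma_j,m_j+\gamma_j]$.
3. Predict $z_t\leftarrow[z]_B$.
4. Receive $r_t$ and a weight $c_t\in[0,2]$. Set $\tilde r_t\leftarrow z_t+c_t(r_t-\mu(z_t))/\dot\mu(z_t)$.
5. Update $w_j\leftarrow w_j+\eta_j(\tilde r_t-m_j)x_t$ for all $j$.

### 5.2 Error Bound

Define

$$e_t=z_t-u_t,\qquad h_t=\frac{\mu(z_t)-\mu(u_t)}{\dot\mu(z_t)},\qquad H_t=\max\{|e_t|,|h_t|\},\qquad\Gamma_t=\min\{H_t,H_t^2\}.$$

The numbers $e_t$ and $h_t$ have the same sign, and their ratio lies in $[4/\kappa,\kappa/4]$ when they are nonzero. If $|e_t|\le1$, then (2) gives $|e_t-h_t|\le e_t^2$, and hence $\Gamma_t\le4e_t^2$. Considering the cases $H_t\le1$ and $H_t>1$ gives

$$\Gamma_t\le H_t\le\kappa,\qquad|e_t-h_t|\le\Gamma_t,\qquad H_t^2\le\kappa\Gamma_t,\qquad e_t^2\le2B\Gamma_t. \tag{4}$$

The next lemma allows a small distortion $\rho_t$ of the response, which Section 6 needs.

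**Lemma 2.** *Suppose Assumption 1 holds. Let $(\mathcal G_t)$ be a filtration such that all contexts are $\mathcal G_0$-measurable and $(c_t,r_t)\in[0,2]\times\{0,1\}$ is $\mathcal G_t$-measurable. Suppose that*

$$\mathbb E[\tilde r_t\mid\mathcal G_{t-1}]=z_t-\frac{h_t}{1+\rho_t},\qquad|\rho_t|\le\frac{|h_t|}{2\kappa}. \tag{5}$$

*Then, with probability at least $1-2(J+1)T\exp(-L)$,*

$$\sum_{t=1}^T\Gamma_t^2\le G_0:=C_0B^2\kappa^4L^2 .$$

*Proof sketch.* Let $G=\sum_t\Gamma_t^2$. The biases of the responses have squared sum at most $4G$, so the noiseless part of recursion $j$ has squared error at most $B^2/\eta_j+4G$. We charge a small prediction error to the first recursion that is inaccurate at its own scale, with weight of order $\gamma_j^2$. This weight cancels the growth of $1/\eta_j$ and makes the coefficient of $G$ small. Large errors are charged to the fastest recursion, which still makes progress because $\mu$ is increasing. See Section C. □

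**Theorem 3.** *Under Assumption 1, for every $d$ and every deterministic context sequence, MultiTangent with $c_t=1$ and $L=\log(2(J+1)T/\delta)$ satisfies, with probability at least $1-\delta$,*

$$\sum_{t=1}^T(z_t-u_t)^4\le CB^4\kappa^4\log^2(T/\delta).$$

*It uses $O(d\log T)$ memory and $O(d\log T)$ operations per round.*

*Proof.* Condition (5) holds for the reward filtration with $\rho_t=0$. Apply Lemma 2 and the last inequality in (4). □

## 6 From Binary to Gaussian Rewards

We now allow adaptively chosen contexts. A *learner* selects $x_t=\pi_t(W,y_1,\dots,y_{t-1})$, where the $y_t$ are real feedback values and $W$ contains the offered sets and the learner's own randomness. Its *transcript* is $(W,y_1,\dots,y_T)$. Let $Q$ be the law of the transcript in the linear model $y_t=u_t+\sigma N_t'$, where the $N_t'$ are independent standard normal variables, independent of $W$. We want to imitate $Q$ while observing only the bits $r_t$.

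### 6.1 Splitting Observations with a Hidden Coin

Given $z_t$, the bit $r_t$ can tilt a normal variable centered at $z_t$ so that its law agrees with $\mathcal N(u_t,\sigma^2)$ to first order in $e_t$. The remaining discrepancies accumulate as a sum of fourth powers.

The difficulty is that the learner's choices depend on its feedback, whereas Lemma 2 needs the contexts in advance. We resolve this with a hidden fair coin that gives each bit either to MultiTangent or to the learner. The learner receives a number in both cases.

For $\epsilon\in(0,1]$, set $L=\log(20(J+1)T/(\epsilon\delta))$ and $M=2\sqrt L$.

**Algorithm 2** Reward conversion

For $t=1,\dots,T$:

1. Receive $x_t$ from the learner and obtain $z_t$ from MultiTangent.
2. Play $x_t$ and observe $r_t$.
3. Independently draw $c_t$ uniformly from $\{0,2\}$ and $N_t\sim\mathcal N(0,1)$.
4. Set $a_t\leftarrow(2-c_t)(r_t-\mu(z_t))/(\sigma\dot\mu(z_t))$.
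5. Set $g_t\leftarrow N_t$ with probability $(1+a_t[N_t]_M)/2$, and $g_t\leftarrow-N_t$ otherwise.
6. Give $y_t=z_t+\sigma g_t$ to the learner, and give $(r_t,c_t)$ to MultiTangent.

### 6.2 Conversion Guarantee and Regret Upper Bound

**Theorem 4.** *Under Assumptions 1 and 2, let $\sigma\ge C_1B\kappa^2L^2/\epsilon$. For every $d$, every $\theta_\star$, and every learner, the law $P$ of the transcript under Algorithm 2 satisfies*

$$P(\mathcal E)\le\exp(\epsilon)\,Q(\mathcal E)+\delta\qquad\text{for every event }\mathcal E .$$

*In particular, the total variation distance between $P$ and $Q$ is at most $2\epsilon+\delta$.*

*Proof sketch.* Consider a reference process that first generates the entire Gaussian transcript. It then draws each coin and bit from their conditional law given the corresponding output. In this process all contexts are known in advance and (5) holds, so Lemma 2 applies. Outside a rare event, the likelihood ratio of round $t$ between the two processes is $1+O(M\Gamma_t/\sigma)$. A martingale bound completes the proof. See Section D. □

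**Corollary 1.** *Take $\epsilon=1$, $\delta=1/T$, and $\sigma=C_1B\kappa^2L^2$. Suppose a learner has expected regret $\mathcal R$ in the linear model with parameter $\theta_\star$ and noise level $\sigma$. Combined with Algorithm 2, it satisfies $\mathbb ER_T\le\mathcal R+1$ in the logistic model with the same parameter and offered sets. For $K$ arms per round, there is consequently a polynomial-time algorithm with*

$$\mathbb ER_T=\widetilde O\big(B\kappa^2\sqrt{dT}\big).$$

*Proof.* For fixed $\theta_\star$, the quantity $R_T\in[0,T]$ is a function of the transcript. Integrating Theorem 4 over its tail events gives $\mathbb E_PR_T\le\exp(1)\mathbb E_QR_T+1$. Since $\mu$ is increasing and $1/4$-Lipschitz, $\mathbb E_QR_T\le\mathcal R/4$.

For the last claim we use Li et al. (2019, Theorem 1). With features and parameter in the unit ball, 1-sub-Gaussian noise, and oblivious sets of $K$ arms, their VCL-SupLinUCB has expected regret $O(\sqrt{dT\log T\log K})\cdot\mathrm{poly}(\log\log(KT))$. Run it on $y_t/\sigma$, whose parameter $\theta_\star/\sigma$ has norm at most one. □

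The first claim applies to any arm sets and any structural assumption on $\theta_\star$. The second removes the additive $d^{4/3}$, a polynomial improvement for fixed $B$ when $d\ll T\ll d^{5/3}$.

**Remark 1.** The factor $\kappa^2$ in Corollary 1 is worse than the $\sqrt\kappa$ in the leading term of Anonymous (2027). Theorem 3 exceeds the lower bound of Theorem 2 by one logarithm and by powers of $\kappa$. We have not closed these gaps or optimized the numerical constants.

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Start from $v'=0$. In stage $j$, while some $i$ has $|\langle x_i,v-v'\rangle|>\tau_j$, add $\operatorname{sign}(\langle x_i,v-v'\rangle)\tau_jx_i$ to $v'$ and record the corresponding symbol. Then record $\#$, and let $\omega_j$ be the whole string recorded so far.

Each addition decreases $\|v-v'\|_2^2$ by at least $\tau_j^2$. If stage $j$ makes $k_j$ additions, it follows that $\sum_jk_j\tau_j^2\le4B^2$. Every stage therefore ends, and it ends with the stated accuracy. Since $|\omega_j|=\sum_{l\le j}(k_l+1)$,

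$$\sum_j\tau_j^2|\omega_j|=\frac43\sum_l\tau_l^2(k_l+1)\le\frac43\Big(4B^2+\frac43B^2\Big)\le8B^2.\qquad\square$$

*Proof of Theorem 1.* The sets $S_\omega$ and their signs depend only on the design. At $\theta_\star$, the summands in (3) are independent, centered, and bounded by one, with total variance $A_\omega(\theta_\star)$. By Bernstein's inequality, $\theta_\star$ fails the test $\omega$ with probability at most $2\exp(-|\omega|L_0)$. There are at most $(2n+1)^k$ words of length $k$, so the total failure probability is at most $2\sum_{k\ge1}(\delta/4)^k\le\delta$.

Work on the event that $\theta_\star$ passes all tests. Then $\bar\theta$ passes them too. Let $v=\bar\theta-\theta_\star$ and $e_i=\langle x_i,v\rangle$, and take $\omega=\omega_j$ from Lemma 1. Its accuracy implies

$$i\in S_\omega\ \Longrightarrow\ s_{\omega,i}e_i>\tau_j,\qquad\qquad|e_i|>3\tau_j\ \Longrightarrow\ i\in S_\omega. \tag{6}$$

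Put $A=\max\{A_\omega(\bar\theta),A_\omega(\theta_\star)\}$, $\ell=|\omega|L_0$, and $a=\tau_j/(2B)$. Note that $a\le\min\{1/2,\tau_j/(1+\tau_j)\}$. Subtract the test statistics at the two parameters. By (6) and by (2), applied at either endpoint,

$$aA\le\sum_{i\in S_\omega}s_{\omega,i}\big(\mu(u_i+e_i)-\mu(u_i)\big)\le2\sqrt{2A\ell}+2\ell\le\frac{aA}2+\frac{4\ell}a+2\ell .$$

Thus $A\le10\ell/a^2=40B^2|\omega_j|L_0/\tau_j^2$.

Every nonzero $e_i$ satisfies $3\tau_j<|e_i|\le6\tau_j$ for some $j\ge1$. By (6) and Lemma 1,

$$\sum_i\dot\mu(u_i)e_i^4\le6^4\sum_j\tau_j^4A_{\omega_j}(\theta_\star)\le6^4\cdot40B^2L_0\sum_j\tau_j^2|\omega_j|\le CB^4L_0.\qquad\square$$

## B Proof of Theorem 2

We bound Bayes risks, so we may condition on any randomness of the predictors. Each design is padded to size $n$ with zero vectors. For product Bernoulli laws $P$ and $P'$ with logits $(u_i)$ and $(u_i')$,

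$$1+\chi^2(P\|P')=\prod_i\Big(1+\frac{(\mu(u_i)-\mu(u_i'))^2}{\dot\mu(u_i')}\Big). \tag{7}$$

**Construction for (i).** Let $q=\lfloor n^{1/8}\rfloor$ and $m=\lfloor(\kappa/4)\log(q/4)\rfloor$. For $n\ge C\kappa^2$ with $C$ large, we have $q\ge8$, $m\ge c\kappa\log n$, and $q^3m\le q^4\kappa\le n$.

Partition $[q^3]$ into $q^2$ groups of size $q$, and let $b(a)$ be the group of $a$. In dimension $1+q^3+q^2\le n$, observe each of the following contexts $m$ times:

$$x^{(a)}=\Big(\sqrt{1-1/B},\ \frac{\mathbf e_a}{\sqrt{2B}},\ \frac{\mathbf e_{b(a)}}{\sqrt{2B}}\Big),\qquad a\in[q^3].$$

Draw $\beta$ uniformly from $\{0,1\}^{q^2}$. Independently, let $I=0$ with probability $1/2$, and otherwise let $I$ be uniform on $[q^3]$. With $\mathbf e_0=0$, set

$$\theta_\star=\big(\sqrt{B^2-B},\ \sqrt{B/2}\,\mathbf e_I,\ \sqrt{B/2}\,\beta/q\big).$$

Assumption 1 holds, and the logit of $x^{(a)}$ is

$$B-1+\tfrac12\mathbf 1\{I=a\}+\frac{\beta_{b(a)}}{2q}\in[B-1,B].$$

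**Three alternatives.** Fix an observation $i$ with context $x^{(a)}$, and condition on all entries of $\beta$ except $\beta_{b(a)}$. Let $P_0,P_1,P_2$ be the reward laws when $(I,\beta_{b(a)})$ equals $(0,0)$, $(0,1)$, and $(a,0)$. Their prior weights are $1/4$, $1/4$, and $1/(4q^3)$. The corresponding values of $u_i$ are $v_0=B-1$, $v_1=v_0+1/(2q)$, and $v_2=v_0+1/2$.

On $[B-1,B]$ we have $1/\kappa\le\dot\mu\le\exp(1)/\kappa$. For $k=0,1$, the logit vectors of $P_2$ and $P_k$ have squared distance at most $m/4+qm/(4q^2)\le m/2$. Hence (7) gives $1+\chi^2(P_2\|P_k)\le\exp(4m/\kappa)\le q/4$. Markov's inequality yields $P_2(P_2/P_k>q)\le1/4$, and therefore

$$\sum_{r\in\{0,1\}^n}\min\{qP_0(r),qP_1(r),P_2(r)\}\ge\tfrac12. \tag{8}$$

**Loss of two predictions.** For a reward vector $r$, let $f_k(r)=(v_k-z_{1,i})(v_k-z_{2,i})$. A monic quadratic has second divided difference one, so

$$1=\sum_{k=0}^2\frac{f_k}{\prod_{l\ne k}(v_k-v_l)}\le8\big(q|f_0|+q|f_1|+|f_2|\big).$$

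By Cauchy–Schwarz, $q^2f_0^2+q^2f_1^2+f_2^2\ge1/192$. Together with (8), this bounds the conditional Bayes risk of observation $i$ from below by

$$\frac1{4q^3}\sum_r\big(qP_0\cdot q^2f_0^2+qP_1\cdot q^2f_1^2+P_2f_2^2\big)\ge\frac1{1536\,q^3}.$$

Summing over the $q^3m$ observations gives $m/1536$, which proves (i).

**Part (ii).** Let $q=\lfloor\sqrt n\rfloor$. Observe each basis vector of $\mathbb R^q$ exactly $q$ times, and draw $\theta_\star$ uniformly from $\{0,q^{-1/2}\}^q$. By (7), changing one coordinate from zero to $q^{-1/2}$ gives $1+\chi^2\le(1+1/(4q))^q\le\exp(1/4)$. The two laws are thus within total variation $1/2$.

Every $z$ satisfies $|z|^p+|z-q^{-1/2}|^p\ge(2\sqrt q)^{-p}$. Each of the $q^2$ observations therefore has Bayes risk at least $\frac14(2\sqrt q)^{-p}$. The total is at least $q^{2-p/2}/64\ge cn^{1-p/4}$. □

## C Proof of Lemma 2

We separate each recursion into a noise part and a bias part. We then treat the rounds in two groups, according to the accuracy of the fastest recursion.

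Let $G=\sum_t\Gamma_t^2$, $D_t=h_t/(1+\rho_t)$, and $\psi_t=e_t-D_t$. By (4) and (5), $|\rho_t|\le1/2$ and $|D_t-h_t|\le h_t^2/\kappa\le\Gamma_t$. Thus $D_t$ has the sign of $e_t$, and

$$\tfrac23|h_t|\le|D_t|\le2|h_t|,\qquad|\psi_t|\le2\Gamma_t. \tag{9}$$

Write $\tilde r_t=u_t+\psi_t+\xi_t$. Given $\mathcal G_{t-1}$, the variable $\xi_t$ is centered and lies in an interval of length $2/\dot\mu(z_t)\le2\kappa$.

Let $w_{j,t}$ be the iterate at the start of round $t$. It decomposes as $w_{j,t}-\theta_\star=v_{j,t}+\nu_{j,t}$, where $v_{j,1}=-\theta_\star$, $\nu_{j,1}=0$, and

$$v_{j,t+1}=v_{j,t}-\eta_j(b_{j,t}-\psi_t)x_t,\qquad\nu_{j,t+1}=(I-\eta_jx_tx_t^\top)\nu_{j,t}+\eta_j\xi_tx_t .$$

Here $b_{j,t}=\langle x_t,v_{j,t}\rangle$. With $\zeta_{j,t}=\langle x_t,\nu_{j,t}\rangle$, the center of $I_j$ in round $t$ is $u_t+b_{j,t}+\zeta_{j,t}$.

**Concentration of the noise.** Fix $j$ and $t$. Define $p_{t-1}=x_t$ and $p_{s-1}=(I-\eta_jx_sx_s^\top)p_s$ for $s<t$. Then

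$$\zeta_{j,t}=\sum_{s<t}\eta_j\langle p_s,x_s\rangle\xi_s,\qquad\|p_{s-1}\|_2^2\le\|p_s\|_2^2-\eta_j\langle p_s,x_s\rangle^2,$$

where the inequality uses $\eta_j\|x_s\|_2^2\le1$. The coefficients of the $\xi_s$ are $\mathcal G_0$-measurable, and telescoping shows that their squares sum to at most $\eta_j$. The Azuma–Hoeffding inequality gives

$$\mathbb P(|\zeta_{j,t}|>\gamma_j/2)\le2\exp\big(-\gamma_j^2/(8\kappa^2\eta_j)\big)=2\exp(-L).$$

By a union bound, $|\zeta_{j,t}|\le\gamma_j/2$ for all $j,t$ with the probability stated in the lemma. The rest of the proof is deterministic on this event.

**Energy of the bias.** Define $\Phi_{j,t}=2b_{j,t}(b_{j,t}-\psi_t)-\eta_j(b_{j,t}-\psi_t)^2$. Expanding the update gives $\|v_{j,t+1}\|_2^2\le\|v_{j,t}\|_2^2-\eta_j\Phi_{j,t}$. Since $\eta_j\le1$, this and (9) imply

$$\sum_t\Phi_{j,t}\le\frac{B^2}{\eta_j},\qquad\Phi_{j,t}\ge b_{j,t}^2-\psi_t^2,\qquad\sum_tb_{j,t}^2\le\frac{B^2}{\eta_j}+4G. \tag{10}$$

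Call round $t$ *near* if $|b_{0,t}|\le\gamma_0/2$, and *far* otherwise. Write $G=G_{\rm near}+G_{\rm far}$ accordingly.

**Near rounds.** Let $k\ge1$ be the first index with $|b_{k,t}|>\gamma_k/2$, with $k=J+1$ if there is none. Every $I_j$ with $j<k$ contains $u_t$. After the projection onto $I_{k-1}$, the prediction is within $2\gamma_{k-1}$ of $u_t$. All later projections, including the final clipping, are onto intervals containing $u_t$. Hence $|e_t|\le2\gamma_{k-1}\le1$ and $\Gamma_t\le16\gamma_{k-1}^2$.

If $k\le J$, this gives $\Gamma_t\le64\gamma_k^2\le128\gamma_k|b_{k,t}|$. If $k=J+1$, it gives $\Gamma_t^2\le2^8\gamma_J^4\le1/T$. By (10) and $\sum_{k\ge1}\gamma_k^2\le2^{-20}/(3\kappa)$,

$$G_{\rm near}\le1+2^{14}\sum_{k=1}^J\gamma_k^2\Big(\frac{B^2}{\eta_k}+4G\Big)\le1+2^{17}JB^2\kappa^2L+\frac G{48\kappa}. \tag{11}$$

**Far rounds.** We claim that $\Gamma_t^2\le2\kappa\Phi_{0,t}$ in every far round. Write $b=b_{0,t}$, and let $e'$ be the prediction error before the final clipping. That prediction lies in $I_0$, so $|e'-b|\le3\gamma_0/2$. Also, $e_t$ lies between zero and $e'$. It follows that $|e_t|\le|b|+3\gamma_0/2\le4|b|$.

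Suppose first that $|e_t|\le1/64$. Then $\Gamma_t\le4e_t^2\le|b|/4$ and $|\psi_t|\le|b|/2$. By (10), $\Phi_{0,t}\ge3b^2/4\ge\Gamma_t^2$.

Suppose next that $|e_t|>1/64$. By (2) and (9), $|D_t|\ge2/195$. Both $|e_t|$ and $|D_t|$ therefore exceed $3\gamma_0$. In particular, $b$ has the sign of $e_t$, and $|b|\ge|e_t|-3\gamma_0/2\ge|e_t|/2$. Put

$$\Delta=\operatorname{sign}(e_t)(b-\psi_t)=|b|-|e_t|+|D_t| .$$

Then $\Delta\ge|D_t|/2\ge|h_t|/3$. Moreover $\Delta\le(1+\kappa)|b|$, because $|D_t|\le2|h_t|\le\kappa|e_t|/2\le\kappa|b|$. Since $\eta_0(1+\kappa)\le1$,

$$\Phi_{0,t}=2|b|\Delta-\eta_0\Delta^2\ge|b|\Delta\ge e_th_t/6 .$$

The bound on the ratio of $e_t$ and $h_t$ gives $\Gamma_t^2\le H_t^2\le\kappa e_th_t/4$, which proves the claim.

**Completing the bound.** In near rounds, $\Phi_{0,t}\ge-\psi_t^2\ge-4\Gamma_t^2$. The claim and (10) thus give $G_{\rm far}\le2\kappa(B^2/\eta_0+4G_{\rm near})$. Combining this with (11),

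$$G\le\frac{2\kappa B^2}{\eta_0}+9\kappa G_{\rm near}\le2^{24}B^2\kappa^4L+9\kappa+9\cdot2^{17}JB^2\kappa^3L+\frac3{16}G .$$

Since $G$ is finite and $J\le2L$, rearranging gives $G\le C_0B^2\kappa^4L^2$. □

## D Proof of Theorem 4

Choose the absolute constant $C_1$ so that

$$\sigma\ge2\kappa M,\qquad\sigma^2\ge512L^2G_0/\epsilon^2. \tag{12}$$

The first condition gives $|a_t|M\le1$, so step 5 of Algorithm 2 is well defined. It also gives $|e_t|/\sigma\le1/2$.

Extend $P$ to the law of $(W,(c_t,r_t,g_t)_{t\le T})$. Let $\mathcal F_t$ be generated by $W$ and the first $t$ triples. The quantities $x_t,z_t,e_t,h_t,\Gamma_t$ are $\mathcal F_{t-1}$-measurable.

**The law of one round.** The function $\phi$ is even and $[\cdot]_M$ is odd. Given $\mathcal F_{t-1}$, $c_t$, and $r_t$, the sign flip therefore gives $g_t$ the density $\phi(g)(1+a_t[g]_M)$. Since $\mathbb E_P[a_t\mid\mathcal F_{t-1}]=-h_t/\sigma$, the density of $g_t$ given $\mathcal F_{t-1}$ is

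$$\phi(g)(1+\rho_t(g)),\qquad\rho_t(g)=-\frac{h_t[g]_M}\sigma,\qquad|\rho_t(g)|\le\frac{|h_t|}{2\kappa}\le\frac12 .$$

Only the outcome $c_t=2$ contributes to $\tilde r_t-z_t$. It has probability $1/2$, and it makes $a_t=0$. Bayes' rule gives

$$\mathbb E_P[\tilde r_t-z_t\mid\mathcal F_{t-1},g_t]=\frac{\frac12\phi(g_t)\cdot(-2h_t)}{\phi(g_t)(1+\rho_t(g_t))}=-\frac{h_t}{1+\rho_t(g_t)}. \tag{13}$$

**The reference process.** We extend $Q$ to the same space as follows. First generate the whole Gaussian transcript from $W$ and $N_1',\dots,N_T'$. Then, for $t=1,\dots,T$, compute $z_t$ by MultiTangent and set $g_t=(y_t-z_t)/\sigma$. Using a fresh uniform variable $U_t$, draw $(c_t,r_t)$ from its $P$-conditional law given $\mathcal F_{t-1}$ and $g_t$.

Let $\mathcal G_t$ be generated by $W$, $N_1',\dots,N_T'$, and $U_1,\dots,U_t$. All contexts are $\mathcal G_0$-measurable, $g_t$ is $\mathcal G_{t-1}$-measurable, and (13) verifies (5). Lemma 2 yields

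$$Q\Big(\sum_t\Gamma_t^2>G_0\Big)\le2(J+1)T\exp(-L). \tag{14}$$

From now on we use the filtration $(\mathcal F_t)$. Under $Q$, the variable $N_t'$ is independent of $\mathcal F_{t-1}$, so $g_t$ has conditional law $\mathcal N(-e_t/\sigma,1)$. The conditional laws of $(c_t,r_t)$ given $g_t$ agree under $P$ and $Q$. The density of $P$ with respect to $Q$ on $\mathcal F_t$ is therefore $\Lambda_t=\prod_{s\le t}\lambda_s$, where

$$\lambda_t=(1+\rho_t(g_t))\exp\Big(\frac{e_tg_t}\sigma+\frac{e_t^2}{2\sigma^2}\Big).$$

**Size of one likelihood ratio.** Suppose $|g_t|\le M$. We use $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, followed by (4) and (12), to obtain

$$|\log\lambda_t|\le\frac{h_t^2M^2}{\sigma^2}+\frac{|e_t-h_t|M}\sigma+\frac{e_t^2}{2\sigma^2}\le\frac{2M\Gamma_t}\sigma\le1. \tag{15}$$

Thus $Y_t=(\lambda_t-1)\mathbf 1\{|g_t|\le M\}$ satisfies $|Y_t|\le\beta_t:=4M\Gamma_t/\sigma$, and $\beta_t$ is predictable. The conditional mean $\bar Y_t=\mathbb E_Q[Y_t\mid\mathcal F_{t-1}]$ satisfies

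$$\bar Y_t=P(|g_t|\le M\mid\mathcal F_{t-1})-Q(|g_t|\le M\mid\mathcal F_{t-1})\le Q(|g_t|>M\mid\mathcal F_{t-1})\le2\exp(-L),$$

because $M-1/2\ge\sqrt{2L}$. Every partial sum of the $\bar Y_t$ is consequently at most $\epsilon/2$.

**Accumulating the ratios.** Let $t_*$ be the first round in which $|g_t|>M$ or $\Lambda_t>\exp(\epsilon)$, with $t_*=\infty$ if there is none. Let $\mathcal B=\{t_*\le T,\ |g_{t_*}|\le M\}$. On $\mathcal B$,

$$\sum_{t\le t_*}(Y_t-\bar Y_t)\ge\log\Lambda_{t_*}-\epsilon/2>\epsilon/2 .$$

Set $\alpha=4L/\epsilon$. By Hoeffding's lemma,

$$\exp\Big(\alpha\sum_{s\le t}(Y_s-\bar Y_s)-\frac{\alpha^2}2\sum_{s\le t}\beta_s^2\Big)$$

is a $Q$-supermartingale starting at one. If $\sum_t\Gamma_t^2\le G_0$, then (12) gives $\sum_t\beta_t^2\le\epsilon^2/(8L)$. If $\mathcal B$ also holds, the supermartingale exceeds $\exp(L)$ at time $t_*$. Ville's inequality and (14) imply

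$$Q(\mathcal B)\le\big(1+2(J+1)T\big)\exp(-L).$$

On $\mathcal B$, (15) gives $\Lambda_{t_*}\le\exp(\epsilon+1)\le\exp(2)$. Hence $P(\mathcal B)=\mathbb E_Q[\Lambda_{t_*}\mathbf 1_{\mathcal B}]\le\exp(2)Q(\mathcal B)$. Under $P$ we have $|g_t|=|N_t|$, so some $|g_t|$ exceeds $M$ with probability at most $2T\exp(-L)$. Since $J\ge1$ and $T\ge2$, these two bounds give

$$P(t_*\le T)\le20(J+1)T\exp(-L)\le\delta .$$

Finally, $\Lambda_T\le\exp(\epsilon)$ on $\{t_*>T\}$. For every event $\mathcal E$,

$$P(\mathcal E)\le\mathbb E_Q\big[\Lambda_T\mathbf 1_{\mathcal E}\mathbf 1\{t_*>T\}\big]+\delta\le\exp(\epsilon)Q(\mathcal E)+\delta .$$

Restricting to events of the transcript proves the theorem. □
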